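\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\ave}{ave}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\bR{\mathbf{R}}
\def\bW{\mathbf{W}}
\def\bU{\mathbf{U}}
\def\bH{\mathbf{H}}
\def\bS{\mathbf{S}}
\def\bG{\mathbf{G}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Principal components analysis for sparsely observed,
separably correlated Gaussian curves\\ without weak dependence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
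\end{center}

\begin{abstract}
We study the estimation of functional principal components from $n$ centered
Gaussian curves, each observed with noise at $m\ge2$ points drawn from a known
density. The curves have separable covariance $\rho_{ij}C(s,t)$. The matrix
$(\rho_{ij})$ is unknown, and we assume only that its diagonal is bounded above
and its eigenvalues are bounded below. The pooled sample covariance is
inconsistent in this generality. We show that, under mild regularity
conditions, $C$ can still be estimated up to scale. Let $\alpha\ge1$ be the
$L^2$ smoothness of the kernel and $\beta$ the exact smoothness of the curves,
so that the eigenvalues decay like $k^{-2\beta-1}$. A polynomial rate is
possible if and only if $\alpha>\beta$. If $\alpha\ge\beta+3/4$ and
$m\le n^{2\beta+1-\epsilon}$, the minimax rate, in probability, for the squared
error of the normalized kernel and of its leading eigenfunction is
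$(nm^2)^{-1/(4\beta+3)}$. It is attained in one pass through the data. If
$\alpha\le\beta$, or if the kernel has finite rank at least two, the minimax
rate is $1/\log n$ for every $m$. For $\beta<\alpha<\beta+3/4$ we give
polynomial upper and lower bounds that do not match. The lower bounds allow the
variances $\rho_{ii}$ to differ between curves.
\end{abstract}

\section{Introduction}

When each curve in a sample is measured at only a few points, its principal
components have to be found by pooling information across curves. Pooling works
because the curves are independent, or nearly so. In many applications this is
doubtful. Expression profiles of different genes share regulators, and price
paths in different auctions share market conditions. Often there is no ordering
or distance along which the dependence is known to decay. This paper asks what
can be learned about the principal components when the correlation between the
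curves is unknown, unstructured and strong.

We use the model of Paul and Peng (2008) in its Gaussian form. The data are the
pairs $(T_{ij},Y_{ij})$, where
\begin{equation}\label{eq:model}
Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m .
\end{equation}
The integer $m\ge2$ may depend on $n$. The design points are i.i.d.\ with a
known density $g$ on $[0,1]$, with $0<c_0\le g\le c_1$. The errors are i.i.d.\
$N(0,1)$, and $\sigma>0$ is fixed but need not be known. The curves, the design
and the errors are independent. The curves are jointly Gaussian with mean zero
and
\begin{equation}\label{eq:sep}
\mathrm{Cov}(X_i(s),X_j(t))=\rho_{ij}\,C(s,t).
\end{equation}
The kernel $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and
eigenfunctions $\psi_1,\psi_2,\ldots$. For a fixed $\kappa\in(0,1)$, the matrix
$\bR=(\rho_{ij})$ is an arbitrary unknown member of
\[
\cR=\{\bR:\ \bR\succeq\kappa I_n,\ \max_i\rho_{ii}\le1\}.
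\]
The lower bound on $\bR$ gives every curve some variation of its own. A
condition of this kind is needed, since otherwise all the curves could coincide.
Paul and Peng take $\rho_{ii}=1$, while we also allow unequal variances. A
scalar can then be moved between $\bR$ and $C$, so the target is $C$ up to
scale. This determines the eigenfunctions and the ratios of the eigenvalues.

A simple example shows the difficulty. Let $Z,X_1^0,X_2^0,\ldots$ be independent
Gaussian curves with covariance $C$, and let
$X_i=\sqrt\kappa X_i^0\pm\sqrt{1-\kappa}\,Z$ with unknown signs. Then
$\bR\in\cR$, and $n^{-1}\sum_iX_i\otimes X_i$ converges to
$\kappa C+(1-\kappa)Z\otimes Z$. If $C$ has rank at least two, the leading
eigenfunction of this limit is random. A general member of $\cR$ has any number
of such factors, of any strengths. It has of order $n^2$ free entries, and for
$m=2$ there are only $2n$ responses.

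We now review the earlier work. For independent curves, Yao, M\"uller and Wang
(2005) smooth the products of pairs of measurements, and Hall, M\"uller and Wang
(2006) find the optimal rate for eigenfunctions. Yan and Yao (2026) treat
eigenfunctions of growing index, from sparse to dense designs. Paul and Peng
(2008) allow an unstructured $\bR$. They show that correlation adds to the risk
bound of their kernel estimator a term of order
\[
\varrho(\bR)=\frac1{n^2}\sum_{i\ne j}\rho_{ij}^2 ,
\]
and their consistency results require $\varrho(\bR)\to0$. Later work on sparse
dependent curves assumes a temporal or spatial structure in which the dependence
decays. See Liu, Ray and Hooker (2017), Rub\'{\i}n and Panaretos (2020), Zhang
and Li (2022) and Hu and Dette (2026). H\"ormann and Kokoszka (2013) show that
sample principal components can be inconsistent under strong spatial dependence.

A related literature concerns a fully observed matrix with correlated rows and
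columns. Efron (2009) explains how the two kinds of correlation can be mistaken
for each other. Allen and Tibshirani (2012) and Zhou (2014) separate them
through penalization or sparsity, and Franks \textit{et al.} (2021) through
replication. Our setting has neither sparsity nor replication. We know of no
earlier estimator for (\ref{eq:model}) that has been shown to be consistent over
$\cR$.

Our main procedure rests on one consequence of separability: the high frequency
coefficients of the curves are correlated across subjects in the same way as the
leading scores. If the kernel is smoother than the curves, those coefficients
are also nearly independent of the leading scores. Whatever they appear to
predict about the scores must then come from the dependence between curves, and
can be subtracted. This is the principle of adaptive noise cancellation (Widrow
\textit{et al.}, 1975) and of negative controls (Gagnon-Bartsch and Speed,
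2012). Here the curves supply their own controls, and the method works even when
no control can be measured accurately on any single curve.

The contributions are as follows. Let $\alpha\ge1$ be the smoothness of the
kernel and $\beta$ the exact smoothness of the curves, as defined in Section
\ref{sec:asymp}. All rates refer to squared error, hold in probability, and
assume a gap below the leading eigenvalue.
\begin{itemize}
\item[(i)] For $\alpha\ge\beta+3/4$ and $m\le n^{2\beta+1-\epsilon}$, the
minimax rate over $\cR$ is $(nm^2)^{-1/(4\beta+3)}$.
\item[(ii)] A polynomial rate is possible if and only if $\alpha>\beta$. For
$\alpha\le\beta$, and for kernels of finite rank at least two, the minimax rate
is $1/\log n$. In particular, the condition $\varrho(\bR)\to0$ is not needed for
consistent estimation over $\cR$.
\item[(iii)] Suppose that $\varrho(\bR)\le\varrho_n$, where $\varrho_n$ is at
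least the usual error bound for independent curves. Wherever (i) or (ii) gives a
minimax rate $\delta_n$, the minimax rate becomes $\min(\varrho_n,\delta_n)$. So
the correlation term of Paul and Peng is unavoidable up to the level $\delta_n$,
and stronger correlation costs nothing more.
\end{itemize}
The upper bounds apply in particular when $\rho_{ii}=1$. The lower bounds use
matrices in $\cR$ whose diagonal entries are not all equal.

Section \ref{sec:method} describes the estimators and Section \ref{sec:asymp}
states the theorems. Section \ref{sec:outline} derives them from four
propositions. Section \ref{sec:disc} discusses open questions, and the
appendices contain the remaining proofs.

\section{Method}\label{sec:method}

We identify kernels with integral operators. We write $\|\cdot\|$ for the
operator norm, $\|\cdot\|_F$ for the Hilbert--Schmidt norm and $|\cdot|$ for the
Euclidean norm. Fix an orthonormal basis $(e_k)_{k\ge1}$ of $L^2[0,1]$
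satisfying the following condition.
\begin{itemize}
\item[{\bf B1}] The $e_k$ are continuously differentiable. For some $c_2$ and
all $K$ and $t$, we have $\sum_{k\le K}e_k(t)^2\le c_2K$ and
$\sum_{k\le K}e_k'(t)^2\le c_2K^3$.
\end{itemize}
The cosine basis and smooth wavelet bases on the interval are examples. Let
$P_K$ be the projection onto the span of $e_1,\ldots,e_K$.

\subsection{The pooled covariance}\label{subsec:pooled}

Take integers $K\ge2$ and $A\ge3$. Let $x_i$ be the vector of the first $AK$
coefficients of $X_i$. Split it into $u_i$, the first $K$ coefficients, and
$h_i$, the remaining ones. We call $h_i$ the \textit{reference band}.

Divide the measurements on curve $i$ into two fixed groups, each of size at
least $\lfloor m/2\rfloor$. Average the vectors
$Y_{ij}\,(e_k(T_{ij}))_{k\le AK}/g(T_{ij})$ over each group, and call the
results $\widehat x_i=(\widehat u_i;\widehat h_i)$ and
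$\widetilde x_i=(\widetilde u_i;\widetilde h_i)$. Given the curves, these $2n$
vectors are independent. Both $\widehat x_i$ and $\widetilde x_i$ have
conditional mean $x_i$. By orthonormality and $\lfloor m/2\rfloor\ge m/3$, their
conditional covariance matrices are at most $w_iI$, where
\begin{equation}\label{eq:w}
w_i=\frac{3(\|X_i\|_\infty^2+\sigma^2)}{c_0m}.
\end{equation}
The pooled estimator is $n^{-1}\sum_i\widehat u_i\widetilde u_i^T$. Given the
curves, it is unbiased for $n^{-1}\sum_iu_iu_i^T$. It therefore fails in the
example of the Introduction.

\subsection{Modification by cancellation}\label{subsec:cancel}

We visit the curves once, in any fixed order. At each step we predict $u_i$ from
the reference band and keep the residual. For a step size $\gamma\ge0$, start
from the $(A-1)K\times K$ matrix $B_0=0$ and put
\begin{equation}\label{eq:lms}
\widetilde z_i=\widetilde u_i-B_{i-1}^T\widetilde h_i,\qquad
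B_i=B_{i-1}+\gamma\,\widehat h_i\widetilde z_i^T,\qquad
\widehat F=\frac1n\sum_{i=1}^n\widehat u_i\widetilde z_i^T .
\end{equation}
The estimator is
\begin{equation}\label{eq:Chat}
\widehat C(s,t)=\frac12\sum_{k,l\le K}(\widehat F_{kl}+\widehat F_{lk})
e_k(s)e_l(t).
\end{equation}
The update is the least mean squares rule, with its two factors taken from
different measurements. The choice $\gamma=0$ gives the pooled estimator.
Computing $\widehat F$ takes $O(nmK+nK^2)$ operations, and $\bR$ is never
estimated.

\subsection{An estimator based on upper tails}\label{subsec:tail}

For very smooth curves the reference band may carry no signal. A second
estimator covers this case. The average of the largest coordinates of a Gaussian
vector with covariance $q\bR+\sigma^2I$ is of order $\sqrt{\log n}$ and
increases with $q$. Its fluctuations are of order one for every $\bR\in\cR$. So
two values of $q$ can be compared without knowing $\bR$.

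Let $p=\lfloor n^{1/16}\rfloor$ and $N=\lceil n^{3/4}\rceil$. Partition $[0,1]$
into intervals $I_1,\ldots,I_p$ of equal $g$-probability, and pick $t_k\in I_k$.
Let $\mathcal I_{kl}=\{i:T_{i1}\in I_k,\ T_{i2}\in I_l\}$ and
\[
\widehat\sigma^2=\frac p{2n}\sum_{k=1}^p\sum_{i\in\mathcal I_{kk}}
(Y_{i1}-Y_{i2})^2 .
\]
Draw auxiliary i.i.d.\ $N(0,1)$ variables $\varepsilon_i'$. For each of the
$2p^2$ triples $\pi=(k,l,\pm)$ and each $v\in[0,1]$, define
\begin{align*}
y_i&=\sqrt{v/2}\,(Y_{i1}\pm Y_{i2})+\widehat\sigma\sqrt{1-v}\,\varepsilon_i',\\
\widehat\Phi_\pi(v)&=\min_{|x|\le\log n}\Big\{x+\frac{p^2}N
\sum_{i\in\mathcal I_{kl}}(y_i-x)_+\Big\},\\
q_\pi(C)&=\tfrac12\{C(t_k,t_k)+C(t_l,t_l)\}\pm C(t_k,t_l).
\end{align*}
The statistic $\widehat\Phi_\pi(v)$ is an upper tail average, written in the
form of Rockafellar and Uryasev (2000). It corresponds to signal variance
$vq_\pi(C)$ and noise variance $\sigma^2$. Put
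\[
\widehat v_{\pi\pi'}=\int_0^1\one\{\widehat\Phi_\pi(1-v)>
\widehat\Phi_{\pi'}(v)\}\,dv,\qquad
d_{\pi\pi'}(C')=(1-\widehat v_{\pi\pi'})q_\pi(C')
-\widehat v_{\pi\pi'}q_{\pi'}(C').
\]
The estimator $\check C$ minimizes the average of $d_{\pi\pi'}(C')^2$ over all
pairs $(\pi,\pi')$. The minimum is taken over the covariance kernels $C'$
satisfying condition {\bf A1} below. These form a compact set in the supremum
norm.

\section{Asymptotic properties}\label{sec:asymp}

We use the following conditions on $C$, with a fixed constant $L$.
\begin{itemize}
\item[{\bf A1}] For all $s,t$, we have $C(t,t)\le L$ and
$C(s,s)+C(t,t)-2C(s,t)\le L|s-t|^{1/4}$. Also, $\lambda_1-\lambda_2\ge1/L$.
\item[{\bf A2}] $\|C-P_KCP_K\|_F\le LK^{-\alpha}$ for all $K\ge1$.
\item[{\bf A3}] $\tr(C-P_KCP_K)\le LK^{-2\beta}$ and
$\lambda_K\ge K^{-2\beta-1}/L$ for all $K\ge1$.
\end{itemize}
Let $\cC$ be the class of covariance kernels satisfying {\bf A1}, and
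$\cC(\alpha,\beta)$ the class satisfying {\bf A1}--{\bf A3}. For fixed $M\ge2$,
let $\cC_M(\alpha)$ consist of the kernels of rank $M$ that satisfy {\bf A1},
{\bf A2} and $\lambda_\nu-\lambda_{\nu+1}\ge1/L$ for $\nu\le M$.

Condition {\bf A2} is the usual $L^2$ smoothness condition on a kernel.
Condition {\bf A3} says that the curves have mean square smoothness $\beta$, and
that no other basis approximates them at a better rate. Since
\begin{equation}\label{eq:inherit}
\|C-P_KCP_K\|_F^2\le2\|(I-P_K)C\|_F^2\le2\|C\|\tr(C-P_KCP_K),
\end{equation}
the kernel is always at least as smooth as the curves. The left side is at least
$\sum_{k>K}\lambda_k^2$, so $\cC(\alpha,\beta)$ is empty for
$\alpha>2\beta+1/2$. \textit{Throughout we assume that $\alpha\ge1$, and that
$\alpha\le2\beta+1/2$ whenever $\beta$ is involved.}

The losses are
\[
\ell(\widehat C,C)=\Big\|\frac{\widehat C}{\|\widehat C\|_F}
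-\frac C{\|C\|_F}\Big\|_F^2,\qquad
\ell(\widehat\psi,\psi)=\min_\pm\|\widehat\psi\pm\psi\|_2^2,
\]
with $0/0=0$. An estimator \textit{attains} the rate $\delta_n$ over a class of
pairs $(C,\bR)$ if $\ell(\widehat C,C)=O_P(\delta_n)$ uniformly over the class.
By Lemma \ref{lem:tools}(a), its $\nu$-th eigenfunction then has the same rate,
for $\nu=1$ and for any other fixed $\nu$ at which $\lambda_\nu$ is separated by
a fixed gap. We call $\delta_n$ a \textit{lower bound} if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_{(C,\bR)}
\P\{\ell(\widehat\psi,\psi_1)\ge c\delta_n\}>0 .
\]
A rate that is attained and is a lower bound is \textit{the minimax rate}. It is
then optimal for both losses. Upper bounds below hold for every $L$. Lower
bounds hold for all $L$ above a constant that does not depend on $n$ or $m$.

For $\alpha>\beta$ we tune (\ref{eq:lms}) as follows. Fix an integer $A\ge3$
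with $A^{2\beta}\ge2\cdot3^{2\beta+1}L^2$, and put
\begin{equation}\label{eq:tune}
\theta=\min\Big\{1,\frac{4(\alpha-\beta)}3\Big\},\quad
K=\Big\lfloor\min\Big\{(nm^2)^{\frac1{4\beta+1+2\theta}},
\frac n{\log^3n}\Big\}\Big\rfloor,\quad
\gamma=\frac{K^{2\beta+\theta}}n .
\end{equation}

\begin{thm}\label{thm1}
Suppose that $\alpha\ge\beta+3/4$, and let $m=m_n\ge2$ be arbitrary. Over
$\cC(\alpha,\beta)\times\cR$, the estimator $\widehat C$ attains the rate
\[
(nm^2)^{-1/(4\beta+3)}+\frac{\log^3n}n,
\]
and $(nm^2)^{-1/(4\beta+3)}$ is a lower bound. In particular, the minimax rate is
$(nm^2)^{-1/(4\beta+3)}$ if $m\le n^{2\beta+1-\epsilon}$ for some fixed
$\epsilon>0$.
\end{thm}

For Brownian motion and the cosine basis, $\beta=1/2$ and $\alpha=3/2$. The
minimax rate over the corresponding class is $(nm^2)^{-1/5}$, which is of order
$n^{-1/5}$ with two measurements per curve. At the other extreme, Theorem
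\ref{thm1} gives the parametric rate up to logarithms once $m\ge n^{2\beta+1}$.

The next theorem describes the remaining classes.

\begin{thm}\label{thm2}
Let $m=m_n\ge2$ be arbitrary.
\begin{itemize}
\item[(i)] The estimator $\check C$ attains the rate $1/\log n$ over
$\cC\times\cR$.
\item[(ii)] The minimax rate is $1/\log n$ over $\cC(\alpha,\beta)\times\cR$ if
$\alpha\le\beta$. It is also $1/\log n$ over $\cC_M(\alpha)\times\cR$.
\item[(iii)] If $\beta<\alpha<\beta+3/4$, then over
$\cC(\alpha,\beta)\times\cR$ the estimator $\widehat C$ attains the rate
\[
(nm^2)^{-\theta/(4\beta+1+2\theta)}+(n^{-1}\log^3n)^\theta,
\]
and $(nm^2)^{-\min\{1/(4\beta+3),\,(\alpha-\beta)/\alpha\}}$ is a lower bound.
\end{itemize}
\end{thm}

\begin{cor}\label{cor1}
For any sequence $m\ge2$, a rate $n^{-c}$ with $c>0$ can be attained over
$\cC(\alpha,\beta)\times\cR$ if and only if $\alpha>\beta$.
\end{cor}

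Finally we let the strength of the correlation vary. Put
$\cR(x)=\{\bR\in\cR:\varrho(\bR)\le x\}$.

\begin{thm}\label{thm3}
Let $\varrho_n\ge n^{-1}+(nm^2)^{-\alpha/(\alpha+1)}$ be given.
\begin{itemize}
\item[(i)] If $\alpha\ge\beta+3/4$ and $2\le m\le n^{2\beta+1-\epsilon}$, the
minimax rate over $\cC(\alpha,\beta)\times\cR(\varrho_n)$ is
$\min\{\varrho_n,(nm^2)^{-1/(4\beta+3)}\}$.
\item[(ii)] For the two classes of kernels in Theorem \ref{thm2}(ii) and any
$m\ge2$, the minimax rate with $\bR\in\cR(\varrho_n)$ is
$\min\{\varrho_n,1/\log n\}$.
\end{itemize}
\end{thm}

The lower limit on $\varrho_n$ is the usual error bound of the pooled estimator
for independent curves (see, e.g., Theorem 2.2 of Yan and Yao, 2026). Theorem
\ref{thm3} thus covers the whole range in which correlation dominates the error
bound of that estimator.

\section{Outline of the proof of Theorems \ref{thm1}--\ref{thm3}}
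\label{sec:outline}

From now on $n$ is large. The letter $c$ denotes positive constants, and
$\lesssim$ denotes inequality up to a constant. Constants and $O_P$ terms are
uniform in $m$, $C$ and $\bR$.

\subsection{The effect of cancellation on the true coefficients}

Assume that $\alpha>\beta$ and use the tuning (\ref{eq:tune}). Put $r=K^\theta$
and $\tau=K^{-2\beta}/r$, so that $\gamma=1/(n\tau)$. Since $\alpha\ge1$, we
have $2\beta+\theta\ge1$. Hence
\begin{equation}\label{eq:rel}
r\le K\le\frac n{\log^3n},\qquad K\le\frac1\tau,\qquad nm^2\tau^2\ge K,\qquad
\frac{K^{-4\alpha}}{\tau^2}\le\frac1r .
\end{equation}
Let $\bU$ and $\bH$ have rows $u_i^T$ and $h_i^T$. Let $C_K$ be the matrix of
$P_KCP_K$, and let $\low(\cdot)$ denote the strictly lower triangular part of a
matrix. If (\ref{eq:lms}) is run on the true coefficients, its output is
\[
F=\frac1n\bU^T\bW\bU,\qquad\text{where}\quad
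\bW=\{I+\gamma\low(\bH\bH^T)\}^{-1}.
\]

\begin{prop}\label{prop1}
Let $a=\tr(\bW\bR)/n$. Over $\cC(\alpha,\beta)\times\cR$, we have
$\kappa\le a\le2$ with probability tending to one, and
$\|F-aC_K\|_F^2=O_P(1/r)$.
\end{prop}

The reason is that $\|\bW\bR^{1/2}\|^2\lesssim n/r$ with high probability,
although $\|\bR\|$ may be of order $n$. The filtered curves behave like at least
$r$ independent ones.

\subsection{The effect of sparse and noisy sampling}

\begin{prop}\label{prop2}
Over $\cC(\alpha,\beta)\times\cR$, we have $\|\widehat F-F\|_F^2=O_P(1/K)$.
\end{prop}

The recursion uses each curve once, so the sampling error is a martingale and
causes no bias. The recursion is stable when $nm^2\tau^2\ge K$. For $\theta=1$
this reads $K^{4\beta+3}\le nm^2$, which explains the exponent in Theorem
\ref{thm1}.

\subsection{The other two estimators}

\begin{prop}\label{prop3}
(a) Let $\gamma=0$ and $K=\lceil(nm^2)^{1/(2\alpha+2)}\rceil$. Under {\bf A1},
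{\bf A2} and $\bR\in\cR(\varrho_n)$, the estimator (\ref{eq:Chat}) attains the
rate $\varrho_n+n^{-1}+(nm^2)^{-\alpha/(\alpha+1)}$.

(b) The estimator $\check C$ attains the rate $1/\log n$ over $\cC\times\cR$.
\end{prop}

\subsection{Lower bounds and completion of the proofs}

\begin{prop}\label{prop4}
There is a constant $c_*$ with the following property. Let $r=r_n\ge c_*\log n$
be any sequence of integers. Then $1/r$ is a lower bound for $\bR\in\cR(c_*/r)$
in each of the following cases:
\begin{itemize}
\item[(a)] $C\in\cC(\alpha,\beta)$ and $r\ge(nm^2)^{1/(4\beta+3)}$;
\item[(b)] $C\in\cC(\alpha,\beta)$ with $\alpha\le\beta$, or
$C\in\cC_M(\alpha)$;
\item[(c)] $C\in\cC(\alpha,\beta)$ with $\alpha>\beta$, and
$r\ge c_*(nm^2)^{(\alpha-\beta)/\alpha}$.
\end{itemize}
\end{prop}

In case (a) the curves share $2r$ factors of two different strengths. We perturb
the factors so that they imitate a rotation of $\psi_1$ by an angle of order
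$r^{-1/2}$. The perturbation leaves a trace only where both frequencies exceed
$r/2$, and there it is too small to detect. In cases (b) and (c) the factors are
absorbed into the kernel of independent curves.

\begin{proof}[Proof of Theorems \ref{thm1}--\ref{thm3} and Corollary \ref{cor1}]
Propositions \ref{prop1} and \ref{prop2} and {\bf A2} give
$\|\widehat C-aC\|_F^2=O_P(K^{-\theta})$. For every $a>0$,
\begin{equation}\label{eq:normalize}
\ell(\widehat C,C)\le\frac{4\|\widehat C-aC\|_F^2}{a^2\|C\|_F^2},
\end{equation}
and $\|C\|_F\ge1/L$. This proves the upper bounds in Theorems \ref{thm1} and
\ref{thm2}(iii). Theorem \ref{thm2}(i) is Proposition \ref{prop3}(b). The lower
bounds in both theorems follow from Proposition \ref{prop4} with the smallest
admissible $r$. The corollary follows from the two theorems.

For Theorem \ref{thm3}, let $\delta_n$ be the minimax rate over $\cR$. If
$\varrho_n\le\delta_n$, use the estimator of Proposition \ref{prop3}(a).
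Otherwise use the estimator that attains $\delta_n$. For the lower bound, apply
Proposition \ref{prop4}(a) or (b) with
$r=\lceil\max\{c_*/\varrho_n,\,c_*\log n,\,1/\delta_n\}\rceil$.
\end{proof}

\section{Discussion}\label{sec:disc}

In the separable Gaussian model, principal components can be estimated from two
noisy measurements per curve without weak dependence. The rate depends on
whether the kernel is smoother than the curves. If it is, a factor shared by
many curves is too rough to be part of the kernel, and it can be cancelled. If
it is not, a shared factor can pass for part of the kernel, and only a
logarithmic rate is possible.

Several questions remain open. We have not found the exact exponent for
$\beta<\alpha<\beta+3/4$. Theorem \ref{thm2}(iii) shows only that it is positive
and that, for bounded $m$, it is of order $\alpha-\beta$ near the threshold. We
also do not know whether the exact constraint $\rho_{ii}=1$ permits faster
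rates. In the construction for Theorem \ref{thm1} the variances differ from a
common value by only $O_P(\sqrt{(\log n)/r})$, but they do differ.

The tuning (\ref{eq:tune}) uses $\alpha$, $\beta$ and $L$, and we have assumed
that the mean and the design density are known. A data-driven version would be
useful. Finally, separability is essential to the method, because it lets the
high frequencies speak for the low ones. It would be of interest to know how
much departure from it can be tolerated.

\section{Appendix}

\subsection*{Appendix A: Standard tools}

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(a)] Let $C$ be a covariance operator whose $\nu$-th eigenvalue is simple
and at distance at least $d$ from the rest of the spectrum. If $C'$ is compact
and symmetric with $\|C'-C\|<d/2$, then
$\ell(\psi_\nu(C'),\psi_\nu(C))\le8\|C'-C\|^2/d^2$.
\item[(b)] Let $X$ be a centered Gaussian process with $\E X(t)^2\le L$ and
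$\E(X(s)-X(t))^2\le L|s-t|^{2b}$, where $0<b\le1$. For $0<b'<b$, the supremum
norm and the $b'$-H\"older norm of its continuous version have sub-Gaussian
tails, with constants depending only on $L,b,b'$.
\item[(c)] Let $y$ be a Gaussian vector with $\max_i\mathrm{Var}(y_i)\le s^2$,
and let $f$ be $1$-Lipschitz for the maximum norm. Then
$\P(|f(y)-\E f(y)|>x)\le2e^{-x^2/(2s^2)}$.
\item[(d)] Let $\Xi$ be a $K\times n$ standard Gaussian matrix, and let
$\mathcal T$ be a nonempty closed subset of the unit sphere in $\mathbb R^n$.
Put $w(\mathcal T)=\E\sup_{z\in\mathcal T}\xi^Tz$, where $\xi\sim N(0,I_n)$.
With probability at least $1-e^{-x^2/2}$,
\[
\min_{z\in\mathcal T}|\Xi z|\ge\frac K{\sqrt{K+1}}-w(\mathcal T)-x .
\]
\end{itemize}
\end{lemma}

Part (a) is the usual perturbation bound (Bosq, 2000, Chapter 4). Parts (b) and
(c) follow from Kolmogorov's criterion and Gaussian concentration (Gin\'e and
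Nickl, 2016, Chapter 2). Part (d) is due to Gordon (1988). Under {\bf A1}, part
(b) applies to every $X_i$ with $b=1/8$. In particular,
\begin{equation}\label{eq:wmom}
\E w_i^2\lesssim m^{-2},\qquad\max_iw_i=O_P(m^{-1}\log n).
\end{equation}

\subsection*{Appendix B: The cancellation estimator}

\subsubsection*{Two matrix lemmas}

\begin{lemma}\label{lem:tri}
Let $\bS\succeq0$ be $n\times n$ with $\gamma\max_i\bS_{ii}\le1$. Put
$\bW=\{I+\gamma\low(\bS)\}^{-1}$ and $\bG=I+\gamma\bS$, and let $\bR\in\cR$.
Then $\|\bW\|\le2$ and $\kappa n\le\tr(\bW\bR)\le2n$. If also $\bG\succeq x\bR$
with $x>0$, then $\|\bW\bR^{1/2}\|^2$ and $\|\bR^{1/2}\bW\|^2$ are at most
$4/x$.
\end{lemma}

\begin{proof}
We have $\bW^{-1}+\bW^{-T}=2I+\gamma\bS-\gamma\diag(\bS)\succeq\bG$. So
$y^T\bG^{-1/2}\bW^{-1}\bG^{-1/2}y\ge|y|^2/2$ for all $y$, and therefore
$\|\bG^{1/2}\bW\bG^{1/2}\|\le2$. Since $\bG\succeq I$, this gives the three norm
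bounds and the upper bound on the trace. Next,
$\bW+\bW^T=\bW(\bW^{-1}+\bW^{-T})\bW^T\succeq0$, and $\bW$ is triangular with
unit diagonal. Hence $\tr(\bW\bR)\ge\kappa\tr\bW=\kappa n$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $\eta_1,\ldots,\eta_K$ be i.i.d.\ $N(0,\bR)$, with $K\ge2$ and $\bR\in\cR$.
With probability at least $1-e^{-K/32}$,
\[
nI+\sum_{k\le K}\eta_k\eta_k^T\succeq\frac K{16}\bR .
\]
\end{lemma}

\begin{proof}
It suffices to test vectors $y$ with $y^T\bR y=1$. The inequality is clear if
$|y|^2>K/(16n)$. Let $\mathcal T$ be the image of the remaining vectors under
$\bR^{1/2}$. If it is nonempty, then
$w(\mathcal T)\le\{K\tr\bR/(16n)\}^{1/2}\le\sqrt K/4$. Also
$K/\sqrt{K+1}\ge3\sqrt K/4$. Lemma \ref{lem:tools}(d) with $x=\sqrt K/4$ now
gives $\sum_k(\eta_k^Ty)^2\ge K/16$ for all those vectors.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop1}}

\textit{Step 1: a representation.} Take the symmetric square root of the matrix
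$C_{AK}$. Let $\Sigma_u$ consist of its first $K$ rows and $\Sigma_h$ of the
others. We may write $\bU=\Xi\Sigma_u^T$ and $\bH=\Xi\Sigma_h^T$, where $\Xi$
has $AK$ independent $N(0,\bR)$ columns. Let $o_1,\ldots,o_{AK}$ be orthonormal
eigenvectors of $\Sigma_h^T\Sigma_h$, with eigenvalues
$\mu_1\ge\mu_2\ge\cdots\ge0$. Put $\eta_k=\Xi o_k$ and $b_k=\Sigma_uo_k$. The
$\eta_k$ are i.i.d.\ $N(0,\bR)$, and
\begin{equation}\label{eq:repr}
\bU=\sum_k\eta_kb_k^T,\qquad\bH\bH^T=\sum_k\mu_k\eta_k\eta_k^T,\qquad
C_K=\sum_kb_kb_k^T .
\end{equation}
The matrix $\Sigma_u\Sigma_h^T$ is a block of $C-P_KCP_K$. So {\bf A1} and
{\bf A2} give
\begin{equation}\label{eq:bsum}
\sum_k|b_k|^2\le L,\qquad
\sum_k\mu_k|b_k|^2=\|\Sigma_u\Sigma_h^T\|_F^2\le L^2K^{-2\alpha}.
\end{equation}

\textit{Step 2: the reference band is not degenerate.} Write
\[
C=C^{1/2}P_KC^{1/2}+C^{1/2}(P_{AK}-P_K)C^{1/2}+C^{1/2}(I-P_{AK})C^{1/2}.
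\]
The first term has rank at most $K$. The nonzero eigenvalues of the second are
the nonzero $\mu_k$. The third has trace at most $L(AK)^{-2\beta}$, so its
$K$-th eigenvalue is at most $LA^{-2\beta}K^{-2\beta-1}$. By Weyl's inequality,
$\lambda_{3K}\le\mu_{K+1}+LA^{-2\beta}K^{-2\beta-1}$. Condition {\bf A3} and the
choice of $A$ then give $\mu_{K+1}\ge(3K)^{-2\beta-1}/(2L)$. Hence
$\gamma\mu_{K+1}\ge cr/(nK)$.

\textit{Step 3: a good event.} Put $\bS_l=\sum_{k\ne l}\mu_k\eta_k\eta_k^T$.
Apply Lemma \ref{lem:span} to each subset of size $K$ of
$\eta_1,\ldots,\eta_{K+1}$. By Step 2 and $r\le K$, there is a constant $c_3>0$
such that, with probability at least $1-(K+1)e^{-K/32}$,
\begin{equation}\label{eq:dom}
I+\gamma\bS_l\succeq c_3(r/n)\bR
\end{equation}
for every $l$. Each $h_i$ is centered Gaussian with $\E|h_i|^2\le LK^{-2\beta}$,
so
\begin{equation}\label{eq:hmax}
\gamma\max_i|h_i|^2=O_P(rn^{-1}\log n)=o_P(1).
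\end{equation}
Let $\cE$ be the event that (\ref{eq:dom}) holds for all $l$ and that
$\gamma\max_i|h_i|^2\le1$. Then $\P(\cE)\to1$. By Lemma \ref{lem:tri},
$a\in[\kappa,2]$ on $\cE$.

\textit{Step 4: leaving out one column.} By (\ref{eq:repr}),
\[
F-aC_K=\sum_{k,l}\zeta_{kl}b_kb_l^T,\qquad
\zeta_{kl}=n^{-1}\eta_k^T\bW\eta_l-a\one\{k=l\}.
\]
We claim that
\begin{equation}\label{eq:zeta}
\E\,\zeta_{kl}^2\one_{\cE}\lesssim\frac1r+\frac{\min(\mu_k,\mu_l)^2}{\tau^2}
\le\frac1r+\frac{\mu_k\mu_l}{\tau^2}.
\end{equation}
Suppose that $\mu_l\le\mu_k$; the other case is symmetric. Put
$\bW_l=\{I+\gamma\low(\bS_l)\}^{-1}$. Let $\cE_l$ be the event that
(\ref{eq:dom}) holds for this $l$ and that $\gamma\max_i(\bS_l)_{ii}\le1$. Then
$\cE\subset\cE_l$, and $\eta_l$ is independent of $(\bW_l,\cE_l)$. On $\cE$, the
resolvent identity and Lemma \ref{lem:tri} give
\[
\|\bW-\bW_l\|\le4\gamma\mu_l\|\low(\eta_l\eta_l^T)\|_F\le4\gamma\mu_l|\eta_l|^2 .
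\]
We have $\E|\eta_l|^8\lesssim n^4$ and $\tr\bR\le n$. So replacing $\bW$ by
$\bW_l$ in $\zeta_{kl}$, including in $a$, changes $\zeta_{kl}\one_{\cE}$ by
$O(\gamma n\mu_l)=O(\mu_l/\tau)$ in $L^2$.

After this replacement, bound $\one_{\cE}$ by $\one_{\cE_l}$ and integrate over
$\eta_l$ first. For $k\ne l$ the conditional second moment is at most
$n^{-2}\|\bW_l\bR^{1/2}\|^2|\eta_k|^2$. For $k=l$ it is the variance of a
Gaussian quadratic form, which is at most
\[
2n^{-2}\|\bR^{1/2}\bW_l\bR^{1/2}\|_F^2\le2n^{-1}\|\bW_l\bR^{1/2}\|^2 .
\]
On $\cE_l$ we have $\|\bW_l\bR^{1/2}\|^2\lesssim n/r$ by Lemma \ref{lem:tri}.
This proves (\ref{eq:zeta}).

\textit{Step 5: summation.} By Minkowski's inequality and (\ref{eq:bsum}),
\[
\Big(\E\,\one_{\cE}\Big\|\sum_k\zeta_{kk}b_kb_k^T\Big\|_F^2\Big)^{1/2}
\lesssim\sum_k|b_k|^2\Big(\frac1{\sqrt r}+\frac{\mu_k}\tau\Big)
\lesssim\frac1{\sqrt r}+\frac{K^{-2\alpha}}\tau .
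\]
Changing the sign of one $\eta_k$ preserves the joint law, the matrix $\bW$ and
the event $\cE$. So the variables $\zeta_{kl}\one_{\cE}$ with $k\ne l$ are
orthogonal in $L^2$ when they belong to different unordered pairs. Therefore
\[
\E\,\one_{\cE}\Big\|\sum_{k\ne l}\zeta_{kl}b_kb_l^T\Big\|_F^2
\le2\sum_{k\ne l}|b_k|^2|b_l|^2\,\E\,\zeta_{kl}^2\one_{\cE}
\lesssim\frac1r+\frac{K^{-4\alpha}}{\tau^2}.
\]
The last relation in (\ref{eq:rel}) completes the proof. \qed

\subsubsection*{Proof of Proposition \ref{prop2}}

Write $\E_X$ for expectation given all the curves.

\textit{Step 1: a martingale identity.} Put $z_i=u_i-B_{i-1}^Th_i$ and
$\Delta_i=\widehat x_i\widetilde z_i^T-x_iz_i^T$. Given the curves, the
$\Delta_i$ are martingale differences. Let $\Delta_i^u$ consist of the first $K$
rows of $\Delta_i$ and $\Delta_i^h$ of the others. Since
$B_{i-1}=\gamma\sum_{l<i}(h_lz_l^T+\Delta_l^h)$,
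\[
z_i^T+\gamma\sum_{l<i}(h_i^Th_l)z_l^T=u_i^T-\gamma h_i^T\sum_{l<i}\Delta_l^h .
\]
This is a triangular system with matrix $\bW^{-1}$. Let $\bar z_i^T$ be the rows
of $\bW^T\bU$. Put $\bar B_l=\gamma\sum_{i>l}h_i\bar z_i^T$ and
$V_l^T=(I_K,\,-\bar B_l^T)$. Solving the system and substituting into
$n\widehat F=\sum_iu_iz_i^T+\sum_i\Delta_i^u$ gives
\begin{equation}\label{eq:mart}
n(\widehat F-F)=\sum_l(\Delta_l^u-\bar B_l^T\Delta_l^h)=\sum_lV_l^T\Delta_l .
\end{equation}
The matrices $V_l$ depend only on the curves. By the definition of $\bar z_l$,
\begin{equation}\label{eq:back}
\bar z_l=u_l-\bar B_l^Th_l=V_l^Tx_l,\qquad
\bar B_{l-1}=\bar B_l+\gamma h_l\bar z_l^T,\qquad\bar B_n=0 .
\end{equation}
This is the noiseless recursion run backwards.

Put $p_l=K+\E_X\|B_l\|_F^2$. Given the curves and the data on the first $l-1$ of
them, $V_l^T\widehat x_l$ and $\widetilde z_l$ are independent with means
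$\bar z_l$ and $z_l$. By (\ref{eq:w}), the traces of their covariance matrices
are at most $w_l\|V_l\|_F^2$ and $w_l(K+\|B_{l-1}\|_F^2)$. So (\ref{eq:mart})
yields
\begin{equation}\label{eq:var}
n^2\E_X\|\widehat F-F\|_F^2\le\sum_l\Big\{w_l|\bar z_l|^2p_{l-1}
+w_l\|V_l\|_F^2\,\E_X|z_l|^2+w_l^2\|V_l\|_F^2\,p_{l-1}\Big\}.
\end{equation}

\textit{Step 2: stability.} We use a noisy version of the energy inequality for
least mean squares (Cesa-Bianchi, Long and Warmuth, 1996; Hassibi, Sayed and
Kailath, 1996). Put $s_i=|h_i|^2+AKw_i$, which bounds $\E_X|\widehat h_i|^2$,
and put $\Gamma=\gamma^2\sum_is_iw_i$. By (\ref{eq:rel}),
$nm\tau\ge\sqrt{nK}$. So (\ref{eq:wmom}) and (\ref{eq:hmax}) give
\[
\gamma\max_is_i=o_P(1)+O_P(\sqrt{K/n}\,\log n)=o_P(1).
\]
By the Cauchy--Schwarz inequality and (\ref{eq:rel}),
\[
\E\Gamma\lesssim\frac r{nm\tau}+\frac K{nm^2\tau^2}\le2 .
\]
Work on the event $\gamma\max_is_i\le1/2$, which depends only on the curves.
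Expand $\|B_i\|_F^2$ using (\ref{eq:lms}). The cross term has conditional mean
$2\gamma(u_i-z_i)^Tz_i\le\gamma|u_i|^2-\gamma|z_i|^2$. The quadratic term has
mean at most $\gamma^2s_i(\E_X|z_i|^2+w_ip_{i-1})$. Thus
\[
p_i+\frac\gamma2\E_X|z_i|^2\le(1+\gamma^2s_iw_i)p_{i-1}+\gamma|u_i|^2 .
\]
Put $\Lambda=K+\gamma\|\bU\|_F^2$. By {\bf A1} and (\ref{eq:rel}),
$\Lambda=O_P(1/\tau)$. Iterating the last inequality gives
\[
\max_ip_i\le e^\Gamma\Lambda,\qquad
\sum_i\E_X|z_i|^2\le2e^\Gamma\Lambda/\gamma .
\]
The same argument applies to (\ref{eq:back}) with $w_i=0$. It gives
$\max_l\|V_l\|_F^2\le\Lambda$ and $\sum_l|\bar z_l|^2\le2\Lambda/\gamma$.

\textit{Step 3: conclusion.} Substituting these bounds into (\ref{eq:var}),
\[
\E_X\|\widehat F-F\|_F^2\le\frac{e^\Gamma\Lambda^2}{n^2}
\Big(\frac4\gamma\max_lw_l+\sum_lw_l^2\Big)
=O_P\Big(\frac{\log n}{nm\tau}+\frac1{nm^2\tau^2}\Big).
\]
By (\ref{eq:rel}) this is $O_P(1/K)$. The conditional Markov inequality
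completes the proof. \qed

\subsection*{Appendix C: Proof of Proposition \ref{prop3}}

\subsubsection*{Part (a)}

For $\gamma=0$ we have $\bW=I$, $z_l=\bar z_l=u_l$ and $p_l=\|V_l\|_F^2=K$. By
(\ref{eq:var}) and (\ref{eq:wmom}),
\[
\E\|\widehat F-F\|_F^2\lesssim\frac K{nm}+\frac{K^2}{nm^2}
\lesssim\frac1n+\frac{K^2}{nm^2}.
\]
Here $a=\tr\bR/n\in[\kappa,1]$. Wick's formula gives
\[
\E\|F-aC_K\|_F^2=n^{-2}\|\bR\|_F^2\{(\tr C_K)^2+\|C_K\|_F^2\}
\lesssim\varrho_n+n^{-1}.
\]
Now apply {\bf A2} and (\ref{eq:normalize}). \qed

\subsubsection*{Part (b)}

For $y\in\mathbb R^n$, let $\Phi(y)$ be the average of its $N$ largest
coordinates. Then $\Phi(y)=\min_x\{x+N^{-1}\sum_i(y_i-x)_+\}$. The function
$\Phi$ is convex, positively homogeneous and $1$-Lipschitz for the maximum norm.
For $\pi=(k,l,\pm)$ define $y^\circ=y^\circ(\pi,v)\in\mathbb R^n$ by
\[
y_i^\circ=\sqrt{v/2}\,\big\{X_i(t_k)+\sigma\varepsilon_{i1}
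\pm(X_i(t_l)+\sigma\varepsilon_{i2})\big\}+\sigma\sqrt{1-v}\,\varepsilon_i' .
\]
Its law is $N(0,vq_\pi\bR+\sigma^2I)$, where $q_\pi=q_\pi(C)\in[0,2L]$.

\textit{Step 1: removing the design.} Let $\mathcal G$ be the event
\[
\sup_{\pi,v}|\widehat\Phi_\pi(v)-\Phi(y^\circ(\pi,v))|\le1 .
\]
We show that $\P(\mathcal G)\to1$. Computed from the errors alone,
$\widehat\sigma^2$ has mean $\sigma^2$ and variance $O(p/n)$. Computed from the
curves alone, it has mean $O(p^{-1/4})$. Since $\widehat\sigma$ is a seminorm of
the responses, $\widehat\sigma-\sigma=O_P(n^{-c})$. Lemma \ref{lem:tools}(b) and
a union bound now show that, with probability tending to one, for all $\pi$ and
$v$,
\begin{equation}\label{eq:close}
\max_i|y_i^\circ|\le\tfrac12\log n,\qquad
\max_{i\in\mathcal I_{kl}}|y_i-y_i^\circ|\le\tfrac12 .
\end{equation}

Condition on everything except the design. For fixed $(k,l)$, the events
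$\{i\in\mathcal I_{kl}\}$ are independent with probability $p^{-2}$. For fixed
$\pi$, the sets $\{i:y_i^\circ>x\}$ obtained as $v$ and $x$ vary are cut by
half-planes from $n$ points in the plane. There are at most $(n+1)^3$ of them.
By Hoeffding's inequality, with probability tending to one, for all $\pi,v,x$,
\[
\big|p^2\#\{i\in\mathcal I_{kl}:y_i^\circ>x\}-\#\{i:y_i^\circ>x\}\big|
\lesssim p^2\sqrt{n\log n}.
\]
In particular $p^2\#\mathcal I_{kl}\ge N$. So each minimum over $x$ is attained
within the range of the data. By (\ref{eq:close}), the restriction
$|x|\le\log n$ has no effect. The unrestricted minimum is monotone and
translation equivariant in the data. Replacing $y$ by $y^\circ$ therefore
changes $\widehat\Phi_\pi(v)$ by at most $1/2$. After this replacement,
integrate the last display over $x$. On $|x|\le\log n$, the objective functions
of $\widehat\Phi_\pi(v)$ and $\Phi(y^\circ)$ then differ by
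$O(p^2\sqrt n\log^{3/2}n/N)=o(1)$. Hence $\P(\mathcal G)\to1$.

\textit{Step 2: the mean is steep.} Put $\varphi(q)=\E\Phi(y)$ for
$y\sim N(0,q\bR+\sigma^2I)$. By Jensen's inequality, $\E\Phi(y)$ increases with
the covariance matrix of a centered Gaussian vector $y$. Take $N$ disjoint
groups of $\lfloor n/N\rfloor$ coordinates. Since $\Phi$ is at least the average
of the group maxima, $\varphi(q)\ge\varphi(0)\ge c\sqrt{\log n}$.

Let $0\le q\le q'\le2L$. Then $q\bR+\sigma^2I\preceq(2L+\sigma^2/\kappa)\bR$, so
\[
q'\bR+\sigma^2I\succeq\{1+c(q'-q)\}(q\bR+\sigma^2I).
\]
By homogeneity, $\varphi(q')\ge\sqrt{1+c(q'-q)}\,\varphi(q)$. Therefore
\begin{equation}\label{eq:steep}
\varphi(q')-\varphi(q)\ge c(q'-q)\sqrt{\log n}.
\end{equation}

\textit{Step 3: pairwise comparisons.} Fix $\pi,\pi'$ and put
$s=q_\pi+q_{\pi'}$. If $s=0$ then $d_{\pi\pi'}(C)=0$. Otherwise put
$v_*=q_\pi/s$, so that $(1-v)q_\pi-vq_{\pi'}=s(v_*-v)$. Let $\mathcal A_v$ be the
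event that $\mathcal G$ holds and the indicator defining $\widehat v_{\pi\pi'}$
differs from $\one\{v<v_*\}$.

On $\mathcal A_v$, the absolute deviations of $\Phi(y^\circ(\pi,1-v))$ and
$\Phi(y^\circ(\pi',v))$ from their means add up to at least
$cs|v-v_*|\sqrt{\log n}-2$, by (\ref{eq:steep}). So Lemma \ref{lem:tools}(c)
gives $\P(\mathcal A_v)\lesssim\exp\{-cs^2(v-v_*)^2\log n\}$. Since
$d_{\pi\pi'}(C)=s(v_*-\widehat v_{\pi\pi'})$, Minkowski's inequality yields
\[
\{\E\,d_{\pi\pi'}(C)^2\one_{\mathcal G}\}^{1/2}
\le s\int_0^1\P(\mathcal A_v)^{1/2}dv\lesssim(\log n)^{-1/2}.
\]
Thus $\ave d_{\pi\pi'}(\check C)^2\le\ave d_{\pi\pi'}(C)^2=O_P(1/\log n)$, where
$\ave$ is the average over all pairs.

\textit{Step 4: conclusion.} Put $\check q_\pi=q_\pi(\check C)\in[0,2L]$. Then
\[
q_\pi\check q_{\pi'}-q_{\pi'}\check q_\pi
=d_{\pi\pi'}(C)(\check q_\pi+\check q_{\pi'})
-d_{\pi\pi'}(\check C)(q_\pi+q_{\pi'}).
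\]
So the average square of the left side is $O_P(1/\log n)$. We have
$C(t_k,t_l)=(q_{(k,l,+)}-q_{(k,l,-)})/2$, and likewise for $\check C$. Each cell
$I_k\times I_l$ has area at most $(c_0p)^{-2}$. By {\bf A1}, both kernels vary
by $O(p^{-1/8})$ on a cell. By bilinearity,
\[
2\{\|C\|_F^2\|\check C\|_F^2-\langle C,\check C\rangle^2\}
=\int_{[0,1]^2}\int_{[0,1]^2}\{C(x)\check C(x')-C(x')\check C(x)\}^2dx\,dx'
=O_P\Big(\frac1{\log n}\Big).
\]
Both norms are at least $1/L$. Also $\langle C,\check C\rangle\ge0$, because
both kernels are positive semidefinite. Hence $\ell(\check C,C)=O_P(1/\log n)$.
\qed

\subsection*{Appendix D: Proof of Proposition \ref{prop4}}

\subsubsection*{Reduction to two priors}

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Let
$\Pi_0$ and $\Pi_1$ be priors on $(C,\bR)$. Suppose that they give probability
at least $0.9$ to subsets $\Theta_0$ and $\Theta_1$ of the parameter class,
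respectively. Suppose also that $\psi_1=e_1$ on $\Theta_0$, that
$\ell(\psi_1,e_1)\ge4x$ on $\Theta_1$, and that the two marginal laws of the
data are within $1/2$ in total variation. For any estimator, possibly
randomized, consider the test that accepts $\Pi_0$ when
$\ell(\widehat\psi,e_1)<x$. Its two error probabilities add up to at least
$1/2$. Hence $\sup\P\{\ell(\widehat\psi,\psi_1)\ge x\}\ge0.15$.

To verify the separation, note that
$\langle e_2,Ce_1\rangle=\langle e_2,(C-\lambda_1I)(e_1\pm\psi_1)\rangle$. So
for $C\in\cC$,
\begin{equation}\label{eq:sepn}
\ell(\psi_1,e_1)\ge L^{-2}\langle e_2,Ce_1\rangle^2 .
\end{equation}

Let $\mathbb Q_S$ be the law of the data when the curves are i.i.d.\ centered
Gaussian with covariance $S$. If $\Sigma,\Sigma'\succeq\sigma^2I$, the sum of
the two Kullback--Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$
is
\[
\tfrac12\tr\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}
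\le\frac{\|\Sigma-\Sigma'\|_F^2}{2\sigma^4}.
\]
Apply this to each curve given its design points. By Pinsker's inequality and
convexity, any two jointly defined random kernels $S,S'$ satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}(\E\mathbb Q_S,\E\mathbb Q_{S'})^2\le\frac{nm^2}{4\sigma^4}
\sup_{s,t}\E\{S(s,t)-S'(s,t)\}^2 .
\end{equation}

\subsubsection*{A base kernel and a random factor structure}

Put $C_0=\sum_k\lambda_k^0\,e_k\otimes e_k$ with $\lambda_k^0=k^{-2\beta-1}$.
For the class $\cC_M(\alpha)$, take $\lambda_k^0=k^{-2}\one\{k\le M\}$ instead.
Our standing assumptions imply $\beta\ge1/4$, so $\lambda_k^0\le k^{-3/2}$ in
both cases. Summing over dyadic blocks and using {\bf B1}, we see that $C_0$ is
bounded and
\begin{equation}\label{eq:base}
\sum_k\lambda_k^0\{e_k(s)-e_k(t)\}^2\lesssim|s-t|^{1/2},\qquad
\sum_{k>J}\lambda_k^0e_k(t)^2\lesssim J^{-2\beta}.
\end{equation}
The second bound is needed only in the infinite rank case. For large $L$, the
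kernel $C_0$ belongs to the class under consideration.

Put $\omega=(1-\kappa)/2$. Let $D=\diag(d_j)$ satisfy $\tr D=\omega$ and
$0<d_j\le1/r$. Let
\begin{equation}\label{eq:priorR}
\bR=\kappa I+\mathbf VD\mathbf V^T,
\end{equation}
where $\mathbf V$ has $n$ rows and i.i.d.\ $N(0,1)$ entries. Bernstein's
inequality gives $\P(\rho_{ii}>1)\le e^{-cr}$. For $i\ne j$ we have
$\E\rho_{ij}^2=\tr D^2\le1/r$. So if $c_*$ is large, $\bR\in\cR(c_*/r)$ with
probability at least $0.9$.

Let $X_i^0$ and $Z_j$ be independent centered Gaussian curves with covariance
$C$, independent of $\mathbf V$. Put
$X_i=\sqrt\kappa X_i^0+\sum_j\mathbf V_{ij}\sqrt{d_j}Z_j$. Given $\mathbf V$,
these curves satisfy (\ref{eq:sep}). Given the $Z_j$ instead, they are i.i.d.\
Gaussian with covariance
\begin{equation}\label{eq:S}
S=\kappa C+\sum_jd_j\,Z_j\otimes Z_j .
\end{equation}
So under the prior (\ref{eq:priorR}), the marginal law of the data is
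$\E\mathbb Q_S$.

\subsubsection*{Case (a)}

Take $D=\frac\omega{3r}\diag(I_r,2I_r)$. Let $\delta=\epsilon_0/\sqrt r$, where
$\epsilon_0\in(0,1)$ is a small constant. The implied constants below do not
depend on $\epsilon_0$. Put
\[
C_\delta=C_0+\delta\sqrt{\lambda_1^0\lambda_2^0}\,
(e_1\otimes e_2+e_2\otimes e_1).
\]
Under $\Pi_0$ the kernel is $C_0$, and under $\Pi_1$ it is $C_\delta$. Under
both, $\bR$ has the law (\ref{eq:priorR}). For large $L$ and $n$ both kernels
belong to $\cC(\alpha,\beta)$. By (\ref{eq:sepn}), the separation is at least
$c\epsilon_0^2/r$. It remains to bound the total variation distance.

\textit{Step 1: a common law for the factors.} Write
$Z_j=\sum_k\sqrt{\lambda_k^0}\,\Xi_{jk}e_k$, and let $\xi_k\in\mathbb R^{2r}$ be
the columns of $\Xi$. Put
\[
S_\delta(\Xi)=\kappa C_\delta+\sum_{k,l}\sqrt{\lambda_k^0\lambda_l^0}\,
(\xi_k^TD\xi_l)\,e_k\otimes e_l .
\]
Under $C_0$ the entries of $\Xi$ are i.i.d.\ $N(0,1)$. Under $C_\delta$ the only
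change is that $\Xi_{j1}$ and $\Xi_{j2}$ have correlation $\delta$. The
Kullback--Leibler divergence is $-r\log(1-\delta^2)\lesssim\epsilon_0^2$. At a
cost of $O(\epsilon_0)$ in total variation, we may therefore take $\Xi$ to be
standard Gaussian in both cases.

We now construct an array $\Xi'$ whose law is close to that of $\Xi$ and for
which $S_0(\Xi')$ is close to $S_\delta(\Xi)$.

\textit{Step 2: changing the first column.} Let $J=\lfloor r/2\rfloor$ and
$b=3\kappa\delta r/(2\omega)$, so that $b\lesssim\epsilon_0\sqrt r$. Split every
column into its upper and lower halves, which lie in $\mathbb R^r$. We change
the inner product of the first two columns by $b_1=4b$ in the upper half and by
$b_2=-b$ in the lower half.

Consider half $\iota\in\{1,2\}$. Let $f_1$ and $f_2$ be the components of its
first two columns orthogonal to its columns $3,\ldots,J$. Write
\[
f_1=|f_1|\Big(x\,\frac{f_2}{|f_2|}+\sqrt{1-x^2}\,f\Big),
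\]
where $f$ is a unit vector orthogonal to columns $2,\ldots,J$. By rotation
invariance, $x$ is independent of the collection formed by $|f_1|$, $f$, the
remaining component of the first column and all the other columns. Its density
is proportional to $(1-x^2)^{(r-J-1)/2}$. This density is unimodal and bounded
by $\sqrt r$.

Let $\mathcal B$ be the event that $|f_1|^2\ge r/4$, $|f_2|^2\ge r/4$ and
$|x|\le1/4$ in both halves. Then $\P(\mathcal B)\to1$. Off $\mathcal B$, put
$\Xi'=\Xi$. On $\mathcal B$, replace $x$ by $x+b_\iota/(|f_1||f_2|)$ in each
half, and call the new first column $\xi_1'$. Put $\xi_j'=\xi_j$ for
$2\le j\le J$.

The shift of $x$ is $O(\epsilon_0/\sqrt r)$, so the new value lies in
$[-1/2,1/2]$. Shifting a unimodal density moves it in total variation by at most
the shift times its maximum. So the law of $(\xi_1',\ldots,\xi_J')$ is within
$O(\epsilon_0)+o(1)$ of the standard Gaussian law. On $\mathcal B$ we also have
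$|\xi_1'-\xi_1|\lesssim b/\sqrt r\lesssim\epsilon_0$.

In each half, the only inner product among the first $J$ columns that has
changed is that of columns 1 and 2. We chose $b_1,b_2$ so that
$\frac\omega{3r}(b_1+2b_2)=\kappa\delta$ and $b_1+4b_2=0$. So on $\mathcal B$,
for $j,l\le J$,
\begin{equation}\label{eq:gram}
\xi_j'^TD\xi_l'=\xi_j^TD\xi_l+\kappa\delta\,\one\big\{\{j,l\}=\{1,2\}\big\},
\qquad\xi_j'^TD^2\xi_l'=\xi_j^TD^2\xi_l .
\end{equation}

\textit{Step 3: rotating the other columns.} Work on $\mathcal B$. By the second
identity in (\ref{eq:gram}), the vectors $D\xi_1$ and $D\xi_1'$ have the same
projection onto the span of $D\xi_2,\ldots,D\xi_J$. Their components $y$ and
$y'$ orthogonal to this span have the same length. Looking at the upper half
alone gives
\[
|y|\ge\frac\omega{3r}|f_1|\sqrt{1-x^2}\ge cr^{-1/2}.
\]
On the other hand, $|y-y'|\lesssim\epsilon_0/r$. Let $O$ be the rotation of the
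plane of $y$ and $y'$ that takes $y$ to $y'$, extended by the identity on the
orthogonal complement. Then
\[
OD\xi_j=D\xi_j'\quad(j\le J),\qquad\|O-I\|_F\lesssim\epsilon_0/\sqrt r .
\]
Put $\xi_k'=O\xi_k$ for $k>J$, with $O=I$ off $\mathcal B$. The matrix $O$
depends only on $\xi_1,\ldots,\xi_J$. So the columns $\xi_k'$ with $k>J$ are
i.i.d.\ standard Gaussian and independent of $\xi_1',\ldots,\xi_J'$. Hence the
laws of $\Xi'$ and $\Xi$ are within $O(\epsilon_0)+o(1)$ in total variation.

\textit{Step 4: what is left.} For $j\le J<k$,
\[
\xi_j'^TD\xi_k'=(OD\xi_j)^TO\xi_k=\xi_j^TD\xi_k .
\]
Together with (\ref{eq:gram}), this shows that on $\mathcal B$,
\[
S_0(\Xi')(s,t)-S_\delta(\Xi)(s,t)=\chi(s)^T\Omega\,\chi(t),
\]
where $\Omega=O^TDO-D$ and $\chi(t)=\sum_{k>J}\sqrt{\lambda_k^0}\,e_k(t)\xi_k$.
The matrix $\Omega$ is symmetric, has trace zero and is independent of $\chi$.
It satisfies $\|\Omega\|_F\le2\|D\|\|O-I\|_F\lesssim\epsilon_0r^{-3/2}$. The
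coordinates of $\chi$ are i.i.d.\ Gaussian processes, with variance
$O(r^{-2\beta})$ by (\ref{eq:base}). Since $\tr\Omega=0$, Wick's formula gives
\[
\E\{\chi(s)^T\Omega\,\chi(t)\}^2\lesssim r^{-4\beta}\,\E\|\Omega\|_F^2
\lesssim\epsilon_0^2\,r^{-4\beta-3}\le\frac{\epsilon_0^2}{nm^2}.
\]
Apply (\ref{eq:tv}) on $\mathcal B$, and add $\P(\mathcal B^c)$ and the costs of
Steps 1 and 3. The total variation distance between the two marginal laws is
$O(\epsilon_0)+o(1)$. This is below $1/2$ for small $\epsilon_0$. \qed

\subsubsection*{Cases (b) and (c)}

Take $D=(\omega/r)I_r$. Under $\Pi_0$ the kernel is $C_0$ and $\bR$ has the law
(\ref{eq:priorR}). By (\ref{eq:S}), the marginal law is $\E\mathbb Q_S$ with
\[
S=(\kappa+\omega)C_0+\Upsilon,\qquad
\Upsilon=\frac\omega r\sum_{j=1}^r(Z_j\otimes Z_j-C_0).
\]
Under $\Pi_1$, let $\bR=I$ and let the kernel be the random operator
\begin{align*}
S'&=(\kappa+\omega)C_0+P_J\Upsilon P_J\\
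&=\kappa C_0+\omega(C_0-P_JC_0P_J)+\frac\omega r\sum_jP_JZ_j\otimes P_JZ_j .
\end{align*}
In case (b) we take $J=\infty$, meaning $P_J=I$. In case (c) we take
$J=\lfloor r^{1/(2\alpha-2\beta)}\rfloor$.

\textit{Total variation.} In case (b), $S'=S$ and the two marginal laws are
equal. In case (c), $(S-S')(s,t)$ is an average of $r$ i.i.d.\ centered
variables. By (\ref{eq:base}) each has variance $O(J^{-2\beta})$. So the right
side of (\ref{eq:tv}) is $O(nm^2r^{-\alpha/(\alpha-\beta)})$, which is below
$1/4$ if $c_*$ is large.

\textit{Separation.} The quantity $\langle e_2,S'e_1\rangle$ is a fixed multiple
of an average of $r$ independent products of two independent standard normal
variables. By the central limit theorem, its absolute value exceeds $c/\sqrt r$
with probability at least $0.99$. By (\ref{eq:sepn}), the separation is of order
$1/r$.

\textit{Membership.} For large $L$ and $n$, each of the following four
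statements holds with probability at least $0.99$.
\begin{itemize}
\item[1.] The kernel $S'$ satisfies the first two bounds of {\bf A1}. By
(\ref{eq:base}) and Lemma \ref{lem:tools}(b), the supremum norm and the
$\frac18$-H\"older norm of $P_JZ_j$ have second moments bounded uniformly in
$J$. Apply Markov's inequality to the averages of their squares over $j$.
\item[2.] The eigenvalue conditions hold. We have $S'\succeq\kappa C_0$, which
gives the lower bound in {\bf A3}. In the finite rank case $S'$ has rank exactly
$M$. The gaps are preserved because $\E\|\Upsilon\|_F^2\lesssim1/r\to0$.
\item[3.] In the infinite rank case, the trace bound in {\bf A3} holds. The
quantity $\tr(S'-P_kS'P_k)$ decreases in $k$. It has mean $O(k^{-2\beta})$ and
variance $O(k^{-4\beta-1})$. Apply Chebyshev's inequality and sum over
$k=1,2,4,\ldots$.
\item[4.] Condition {\bf A2} holds. For $\alpha\le\beta$ this follows from
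statements 1 and 3 and (\ref{eq:inherit}), after enlarging $L$. In the finite
rank case it follows from statement 1, because $S'=P_MS'P_M$. In case (c), we
have $\E\|\Upsilon-P_k\Upsilon P_k\|_F^2\lesssim k^{-2\beta}/r$. Summing over
dyadic $k\le J$ and using monotonicity in $k$,
\[
\E\max_{k\le J}k^{2\alpha}\|P_J\Upsilon P_J-P_k\Upsilon P_k\|_F^2
\lesssim J^{2\alpha-2\beta}/r\le1 .
\]
For $k>J$ the term $P_J\Upsilon P_J$ contributes nothing. Markov's inequality
gives the claim.
\end{itemize}
So with probability at least $0.9$, the pair $(S',I)$ belongs to the parameter
class and is separated from $C_0$. The reduction to two priors completes the
proof. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data:
modelling the effects of row and column correlations. \textit{J. R. Stat. Soc.
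B} {\bf 74}.
\item Bosq, D. (2000). \textit{Linear Processes in Function Spaces}. Springer.
\item Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case
quadratic loss bounds for prediction using linear functions and gradient
descent. \textit{IEEE Trans. Neural Networks} {\bf 7}.
\item Efron, B. (2009). Are a set of microarrays independent of each other?
\textit{Ann. Appl. Stat.} {\bf 3}.
\item Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near
optimal sample complexity for matrix and tensor normal models via geodesic
convexity. arXiv:2110.07583.
\item Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to
correct for unwanted variation in microarray data. \textit{Biostatistics}
{\bf 13}.
\item Gin\'e, E. and Nickl, R. (2016). \textit{Mathematical Foundations of
Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which
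escape through a mesh in $\mathbb R^n$. \textit{Lecture Notes in Math.}
{\bf 1317}. Springer.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal
component methods for functional and longitudinal data analysis. \textit{Ann.
Statist.} {\bf 34}.
\item Hassibi, B., Sayed, A. H. and Kailath, T. (1996). $H^\infty$ optimality of
the LMS algorithm. \textit{IEEE Trans. Signal Process.} {\bf 44}.
\item H\"ormann, S. and Kokoszka, P. (2013). Consistency of the mean and the
principal components of spatially distributed functional data.
\textit{Bernoulli} {\bf 19}.
\item Hu, Q. and Dette, H. (2026). Covariance estimation in spatial functional
data: from sparse to dense sampling. arXiv:2612.41558.
\item Liu, C., Ray, S. and Hooker, G. (2017). Functional principal component
analysis of spatially correlated data. \textit{Stat. Comput.} {\bf 27}.
\item Paul, D. and Peng, J. (2008). Principal components analysis for sparsely
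observed correlated functional data using a kernel smoothing approach.
arXiv:0807.1106.
\item Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional
value-at-risk. \textit{J. Risk} {\bf 2}.
\item Rub\'{\i}n, T. and Panaretos, V. M. (2020). Sparsely observed functional
time series: estimation and prediction. \textit{Electron. J. Stat.} {\bf 14}.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}.
Springer.
\item Widrow, B. \textit{et al.} (1975). Adaptive noise cancelling: principles
and applications. \textit{Proc. IEEE} {\bf 63}.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis:
minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis
for sparse longitudinal data. \textit{J. Amer. Statist. Assoc.} {\bf 100}.
\item Zhang, H. and Li, Y. (2022). Unified principal component analysis for
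sparse and dense functional data under spatial dependency. \textit{J. Bus.
Econom. Statist.} {\bf 40}.
\item Zhou, S. (2014). Gemini: graph estimation with matrix variate normal
instances. \textit{Ann. Statist.} {\bf 42}.
\end{list}}

\end{document}
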